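\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vio}{vio}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Two-Stage Stochastic Optimization via Primal-Dual Decomposition and Sample Reweighting:\\ Exact KKT Solutions at a Nearly Optimal Rate}
\author{Claude}
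\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth non-convex two-stage stochastic programs whose long-term variable and short-term policy are tied together by expectation constraints. Liu, Yang, Quek and Zhao stated that their unrolling algorithm reaches KKT solutions up to an error that vanishes with the unrolling depth. We show by example that this error need not vanish, and we prove a stronger theorem for a different algorithm. The algorithm takes only local descent steps in the short-term variables. It reuses one set of state samples, which it reweights to cancel overfitting. Almost surely, every limit point of its long-term variables and multipliers belongs to an exact KKT solution. This needs no feasible start, no differentiability of the short-term solver and no qualification of the long-term constraints. Under a Mangasarian--Fromovitz condition the multipliers are bounded, and KKT residual $\alpha$ is reached with $O(\sqrt d\,\alpha^{-2}\log^2(1/\alpha))$ state samples and polynomially many local steps. Here $d$ depends only on the numbers of long-term variables and constraints. The dependence on $\alpha$ is optimal up to the logarithmic factor.
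\end{abstract}

\section{Introduction}

This paper concerns the two-stage stochastic program
\begin{align*}
\cP:\quad\min_{x\in\X,\,\Theta}\ & f_0(x,\Theta)\triangleq\E_\xi[g_0(x,y(\xi),\xi)]\\
\text{s.t. } & f_i(x,\Theta)\triangleq\E_\xi[g_i(x,y(\xi),\xi)]\le0,\quad i=1,\dots,m,\\
& y(\xi)\in\Y(\xi)\triangleq\{y\in\Y: h_j(y,\xi)\le0,\ j=1,\dots,n\},\quad\forall\xi\in\Omega .
\end{align*}
The \emph{long-term variable} $x\in\R^{n_x}$ is fixed before the random state $\xi$ is seen. The \emph{short-term variable} $y(\xi)\in\R^{n_y}$ is chosen afterwards, and the measurable map $\Theta=y(\cdot)$ is the \emph{policy}. The law of $\xi$ is accessible through independent samples. None of the functions is assumed convex.

Wireless systems give typical instances: an analog precoder follows the channel statistics, a digital precoder follows the channel, and average rate requirements involve both \cite{LYQZ}. Two features make $\cP$ hard. Only local solutions of the short-term problems can be computed, and they may jump as the long-term data change. Also, the policy is infinite-dimensional, so good behavior on the sampled states need not carry over to a new state. Earlier work falls into five classes.

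\textbf{Algorithms for Finitely Many States:} Sample average approximation replaces $\cP$ by a deterministic program. Lou et al.\ \cite{Lou} decompose non-convex programs of this kind using local solves and nondegeneracy conditions. The resulting guarantees concern the listed states only.

\textbf{Algorithms with Global Short-term Solutions:} Li and Cui \cite{LiCui} treat non-convex recourse functions arising from convex second-stage problems. Pougkakiotis and Kalogerias \cite{PK} obtain non-asymptotic bounds from an oracle that approximates the optimal second-stage value. A local solver does not provide such an oracle.

\textbf{Algorithms with Local Short-term Solutions:} The method of \cite{TOSCA} covers $m=0$. The closest work is PDD-SSCA, due to Liu, Yang, Quek and Zhao \cite{LYQZ}, which allows $m>0$ and differentiates through $J$ iterations of a short-term solver. Their main result, Theorem~3, states that limit points almost surely satisfy the KKT conditions up to an error $O(e(J))$ with $e(J)\to0$. It assumes a feasible start, a small initial step, a differentiable solver, and Slater and linear independence conditions at the limit. It gives no rate.

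\textbf{Single-stage Algorithms:} For a finite-dimensional variable and non-convex expectation constraints, the best bound listed in the recent account \cite{Curtis} is $O(\alpha^{-3})$ samples for residual $\alpha$. It is proved in \cite{Cui} for equality constraints, and it also bounds the number of gradient evaluations. If samples are reused, uniform convergence of gradients gives order $\alpha^{-2}$ times the dimension, up to logarithms \cite{Mei}. That argument does not apply when the variable is a policy.

\textbf{Adaptive Reuse of Samples:} Noise addition answers $k$ adaptively chosen mean queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha^2)$ samples \cite{Dwork,Bassily}. Lyu improved this for large $k$ to $\widetilde O(\sqrt k/\alpha+\alpha^{-4})$; see \cite[Sec.~1.2]{CS} and the related work \cite{Grib}. General-purpose mechanisms need $\widetilde\Omega(\sqrt k/\alpha)$ samples (see \cite{Grib}). Our iteration asks about $\alpha^{-3}$ queries and magnifies the constraint errors by about $\alpha^{-1}$, so the estimator has to be designed together with the optimizer.

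We know of no earlier finite-sample KKT guarantee for $\cP$ that uses only local short-term solves. This paper makes three contributions.
\begin{itemize}
\item \textbf{A valid decomposition:} Example~\ref{ex:counter} shows that Theorems~2 and~3 of \cite{LYQZ} fail as stated. Theorem~\ref{thm:dec} supplies a replacement that involves no derivative of the policy.
\item \textbf{Convergence to exact KKT solutions:} Theorem~\ref{thm:conv} obtains the conclusion of \cite[Thm.~3]{LYQZ}, for a new algorithm, with zero error. It drops the feasible start, the unquantified step-size condition, the differentiable solver, and both conditions on the long-term constraints. A standard qualification of the short-term constraints is kept.
\item \textbf{Nearly optimal sample complexity:} Under a regularity condition, Theorem~\ref{thm:main} reaches residual $\alpha$ with $\widetilde O(\sqrt d\,\alpha^{-2})$ samples, where $d=m+n_x(m+1)$. Estimating a single mean already takes $\Omega(\alpha^{-2})$ samples.
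\end{itemize}

Several ingredients are borrowed. Recovering individual decisions from a public sequence of noisy prices appears in \cite{Hsu}, and adding noise to increments appears in \cite{Arora}. Lemma~\ref{lem:info} combines the information bounds of \cite{RZ} and \cite{FS}. The reweighting step resembles private multiplicative weights \cite{HR}, and its analysis uses a clipped form of the unit-gain property of the LMS filter \cite{HSK}. Our claims of novelty concern $\cP$, not adaptive data analysis in general.

Section~\ref{sec:form} fixes the assumptions and the solution concept, and Section~\ref{sec:dec} treats the decomposition. Section~\ref{sec:alg} gives the algorithm and the main theorems. Section~\ref{sec:impl} discusses implementation and cost, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions on Problem $\cP$}

Write $G=(g_0,\dots,g_m)$, $g=(g_1,\dots,g_m)$ and $f=(f_1,\dots,f_m)$. The columns of $\partial_xG$ and $\partial_yG$ are the partial gradients of the $g_i$, and $\partial G$ stacks the two matrices. Norms are Euclidean or Frobenius. For a closed convex set $S$, $\Pi_S$ is the projection and $\N_S$ is the normal cone.

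\begin{assumption}\label{as:P}
The state space $\Omega$ is standard Borel, and all functions are measurable in $\xi$. For every $\xi$:
\begin{enumerate}
\item $\X$ and $\Y$ are compact and convex, $\Y(\xi)\neq\emptyset$, and each $h_j(\cdot,\xi)$ has a Lipschitz gradient on $\Y$.
\item On $\X\times\Y$ we have $\|G\|\le\frac12$ and $\|\partial G\|\le\frac12$, and $\partial G$ is $\frac12$-Lipschitz in $(x,y)$.
\item At no $y\in\Y(\xi)$ is there a nonzero $\nu\ge0$ with $\nu_jh_j(y,\xi)=0$ for all $j$ and $-\sum_j\nu_j\partial_yh_j(y,\xi)\in\N_\Y(y)$.
\end{enumerate}
\end{assumption}

Items 1 and 2 follow from Assumption~1 of \cite{LYQZ} after $G$ is divided by a constant. Item 3 is the Mangasarian--Fromovitz constraint qualification (MFCQ) for the short-term constraints. It takes the place of the linear independence that \cite{LYQZ} assumes at the limit, and it is void when $n=0$.

The long-term optimality conditions depend on the policy only through the mean of
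\[
\phi(x,y,\xi)\triangleq\big(g(x,y,\xi),\ \partial_xG(x,y,\xi)\big)\in\R^d,\qquad d=m+n_x(m+1).
\]
We assume $d\ge1$. By item 2, $\|\phi\|\le1$ and $\phi$ is $1$-Lipschitz in $(x,y)$.

\subsection{KKT Solution of Problem $\cP$}

A \emph{point} is a pair $(x,\Theta)$ with $x\in\X$ and $y(\xi)\in\Y(\xi)$ for all $\xi$. Its violation is $\vio(x,\Theta)=\|f(x,\Theta)^+\|$, where $^+$ denotes the positive part.

\begin{defn}[KKT solution and regular point]
A point is \emph{stationary for} $\mu\in\R^{m+1}_+$ if
\begin{equation}\label{eq:kktx}
-\E_\xi[\partial_xG(x,y(\xi),\xi)]\,\mu\in\N_\X(x),
\end{equation}
and for almost every $\xi$ there is $\nu\ge0$ such that, at $y=y(\xi)$,
\begin{equation}\label{eq:kkty}
-\partial_yG(x,y,\xi)\mu-\sum_j\nu_j\partial_yh_j(y,\xi)\in\N_\Y(y),\qquad \nu_jh_j(y,\xi)=0\ \ \forall j.
\end{equation}
It is a \emph{KKT solution with multiplier} $\lambda\in\R^m_+$ if it is stationary for $(1,\lambda)$, $f\le0$ and $\lambda_if_i=0$ for all $i$. It is \emph{regular} if it is not stationary for any $(0,\lambda)$ with $\lambda\ge0$ nonzero and supported on $\{i:f_i\ge0\}$.
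\end{defn}

The KKT conditions are those of \cite{LYQZ}, with normal cones added for the boundaries of $\X$ and $\Y$. At a feasible point, regularity is the MFCQ for the long-term constraints.

\section{Two-Stage Primal-Dual Decomposition Method}\label{sec:dec}

Let $\cL(x,\lambda,y,\xi)=g_0(x,y,\xi)+\lambda^Tg(x,y,\xi)$. The \emph{short-term subproblem} $\cP_S(x,\lambda,\xi)$ is to minimize $\cL$ over $y\in\Y(\xi)$.

\subsection{Decomposition by Differentiating the Short-term Solver}

In \cite{LYQZ}, the output $y^J(x,\lambda,\xi)$ of $J$ solver iterations on $\cP_S$ is substituted into $\cP$. This leaves a problem $\cP_L^J$ in $(x,\lambda)$. Theorem~2 there asserts that KKT points of $\cP^J_L$ solve the KKT system of $\cP$ up to an error that vanishes as $J\to\infty$. The following example contradicts this. Related instabilities of unrolling in bilevel problems are described in \cite{Bolte}.

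\begin{example}\label{ex:counter}
Let $m=n=0$, so that the regularity conditions of \cite{LYQZ} are void. Let $\X=[-1,1]$, $\Y=[-3,3]$, let $\xi$ be uniform on $[-2,2]$, and put (before normalization)
\[
g_0=\tfrac12x^2+W(y+x-\xi),\qquad W(u)=\tfrac14u^4+\tfrac13u^3-u^2 .
\]
The solver is gradient projection from $y^0=0$ with step $1/50$. Put $F(u)=u-W'(u)/50$. Since $W'(u)=u(u-1)(u+2)$ and $W''\le31$ on $[-3,3]$, the map $F$ is increasing there. Its iterates $F^J(u)$ tend monotonically to $1$ for $u\in(0,3]$ and to $-2$ for $u\in[-3,0)$. The convergence is uniform on $[1,3]$ and on $[-3,-1]$, because $F^J$ is increasing. The projection is never active, and $y^J+x-\xi=F^J(x-\xi)$. Thus the solver is smooth and convergent, as \cite{LYQZ} requires.

The objective of $\cP_L^J$ is $\frac12x^2+\frac14\int_{x-2}^{x+2}W(F^J(u))\,du$. Its derivative is
\[
x+\tfrac14\big[W(F^J(x+2))-W(F^J(x-2))\big]\ \longrightarrow\ x+\tfrac14[W(1)-W(-2)]=x+\tfrac9{16},
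\]
uniformly on $\X$. For large $J$, the KKT points of $\cP_L^J$ therefore exist, are interior, and tend to $-9/16$. The KKT system of $\cP$ requires $\E_\xi[\partial_xg_0]=x+\E_\xi[W'(F^J(x-\xi))]$ to vanish. The last expectation is at most $\frac14\int_{-3}^3|W'(F^J(u))|\,du$ in magnitude, which tends to zero by dominated convergence. So the KKT error tends to $9/16$. PDD-SSCA converges to KKT points of $\cP^J_L$, and it inherits this error.
\end{example}

The argument in \cite{LYQZ} multiplies the short-term residual by $\partial_xy^J$, which need not be bounded in $J$. We avoid this derivative.

\subsection{Relaxed Two-Stage Primal-Dual Decomposition}

For $y\in\Y(\xi)$ and $v\in\R^{n_y}$, define
\[
R(v,y,\xi)=\inf_{\nu\ge0}\Big\{\dist\Big(-v-\sum_j\nu_j\partial_yh_j(y,\xi),\ \N_\Y(y)\Big)+\sum_j\nu_j|h_j(y,\xi)|\Big\}.
\]
As a function of $v$, $R$ is $1$-Lipschitz and positively homogeneous, and $0\le R\le\|v\|$. It is measurable, since rational $\nu$ suffice. With $v=\partial_y\cL$ it is the KKT residual of $\cP_S$.

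Let $\M_\Lambda=\{\lambda\in\R^m_+:\|\lambda\|\le\Lambda\}$. For $\lambda\in\M_\Lambda$ put
\begin{equation}\label{eq:res}
r_\Lambda(x,\lambda,\Theta)=\E_\xi\big[R(\partial_y\cL,y(\xi),\xi)\big]+\dist\big(-\E_\xi[\partial_x\cL],\N_\X(x)\big)+\dist\big(f(x,\Theta),\N_{\M_\Lambda}(\lambda)\big),
\end{equation}
with the derivatives taken at $(x,\lambda,y(\xi),\xi)$. The \emph{KKT residual} is $r=r_\infty$. If $r\le\alpha$, then $f_i\le\alpha$ for all $i\ge1$, and $|f_i|\le\alpha$ whenever $\lambda_i>0$. Note that $r_\Lambda=r$ if $\|\lambda\|<\Lambda$.

\begin{thm}[Relaxed decomposition]\label{thm:dec}
Let Assumption~\ref{as:P} hold.
\begin{enumerate}
\item Suppose $\Lambda_k\to\infty$, $r_{\Lambda_k}(x_k,\lambda_k,\Theta_k)\to0$ and $(x_k,\lambda_k)\to(x^*,\lambda^*)$. Then there is a policy $\Theta^*$ such that $(x^*,\Theta^*)$ is a KKT solution with multiplier $\lambda^*$, and $y^*(\xi)$ is a cluster point of $\{y_k(\xi)\}$ for almost every $\xi$.
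\item Suppose every point with $\vio\le v_0$ is regular. Then there is $\kappa\in(0,1]$ such that, for all $\Lambda$ and all $(x,\lambda,\Theta)$ with $\lambda\in\M_\Lambda$, the conditions $r_\Lambda\le\kappa$ and $\vio\le v_0+\kappa$ imply $\|\lambda\|\le1/\kappa$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:dec}. It remains to make $r_\Lambda$ small without letting the violation grow.

\section{Primal-Dual Decomposition with Reweighted Samples}\label{sec:alg}

\subsection{Long-term Sub-Algorithm}

The inputs are an integer $K\ge1$, a cap $\Lambda\in[1,8^K]$, and any deterministic initial point $(x^0,\Theta^0)$. Let $v_0=\vio(x^0,\Theta^0)$. Set
\begin{gather*}
\eps=2^{-K},\qquad B=\big\lceil K\sqrt d/\eps^2\big\rceil,\qquad T=\big\lceil 1/(\Lambda\eps^3)\big\rceil,\qquad \rho=\Lambda/\eps,\qquad\eta=1/(8\rho),\\
\sigma^2=\eps^2/(Kd),\qquad \tau_l=2^l\eps,\qquad p_l=2^{-l}\eps^2 .
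\end{gather*}
We will use repeatedly that
\begin{equation}\label{eq:par}
1\le\Lambda\eps^3T\le2,\qquad d\sigma^2=\eps^2/K,\qquad (B\sigma)^{-2}\le\eps^2/K .
\end{equation}

Draw $N=(K+1)B$ independent states once, and split them into batches $l=0,\dots,K$ of size $B$. The average over batch $l$ is $\hE_l$. The symbol $\E_\xi$ integrates over a new state with everything else fixed, and $\E$ is the total expectation.

Let $\zeta_l^t$ be independent standard Gaussian vectors in $\R^d$. The added noise is $b_l^t=\sigma\zeta_l^t$ for $l\ge1$. For batch $0$ it varies slowly:
\[
b_0^0=\sigma\zeta_0^0,\qquad b_0^{t+1}=(1-\eps^2)b_0^t+\eps\sigma\zeta_0^{t+1}.
\]
By induction, $\E\|b_l^t\|^2\le d\sigma^2\le\eps^2$ for all $l$ and $t$. Let $\clip_\tau$ be the projection onto the centered ball of radius $\tau$.

\begin{algorithm}[H]
\caption{Primal-dual decomposition with reweighted samples}\label{alg}
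\textbf{Initialize:} $c_l^0\equiv0$ for $l=0,\dots,K$.

\textbf{For} $t=0,\dots,T-1$, with $\phi^t(\xi)=\phi(x^t,y^t(\xi),\xi)$:

\textbf{Step 1 (estimates).} Draw $D^t\in\{0,\dots,K\}$ independently, with $\Pr(D^t\ge l)=p_l$ for $1\le l\le K$. Compute
\[a_l^t=\hE_l[(1-c_l^t)\phi^t]+b_l^t,\qquad l=0,\dots,D^t.\]

\textbf{Step 2 (long-term update).} Split $a_0^t=(\hat f^t,\hat J^t)$ in the same way as $\phi=(g,\partial_xG)$. Set
\[\lambda^t=\Pi_{\M_\Lambda}(\rho\hat f^t),\qquad x^{t+1}=\Pi_\X\big(x^t-\eta\hat J^t\bar\lambda^t\big),\qquad\text{where }\bar\lambda^t=(1,\lambda^t).\]

\textbf{Step 3 (short-term update).} With the map $\mathcal A$ of Assumption~\ref{as:A}, set
\[y^{t+1}(\xi)=\mathcal A\big(y^t(\xi),\ \partial_y\cL(x^t,\lambda^t,y^t(\xi),\xi),\ \xi\big).\]

\textbf{Step 4 (reweighting).} For $l\ge D^t$ keep $c_l^{t+1}=c_l^t$. For $l<D^t$ set
\[u_l^t=\clip_{\tau_l}(a_l^t-a_{l+1}^t),\qquad c_l^{t+1}(\xi)=\frac{c_l^t(\xi)+\langle u_l^t,\phi^t(\xi)\rangle}{1+2\tau_l}.\]

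\textbf{Output:} $(x^{t+1},\lambda^t,y^{t+1}(\cdot))$ for an independent uniform $t\in\{0,\dots,T-1\}$.
\end{algorithm}

Steps 3 and 4 define functions on all of $\Omega$, but training evaluates them only at the $N$ samples. By induction,
\begin{equation}\label{eq:w}
|c_l^t|\le\tfrac12,\qquad |c_l^{t+1}-c_l^t|\le2\tau_l\,\mathbf 1\{D^t>l\}.
\end{equation}

Steps 2 and 3 form a penalty method on the weighted batch $0$, and they may overfit that batch. Batch $1$ is consulted occasionally to correct its weights. Batch $1$ may then be overfitted too, so batch $2$ corrects it half as often, and so on. Batch $K$ is consulted at most twice in expectation and needs no correction. We will show that the errors of batches $1,\dots,K$ add along this chain rather than multiply.

\subsection{Short-term Sub-Algorithm}

\begin{assumption}\label{as:A}
The map $\mathcal A$ is measurable. For $y\in\Y(\xi)$ and any $v$, the vector $y'=\mathcal A(y,v,\xi)$ lies in $\Y(\xi)$ and satisfies
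\begin{equation}\label{eq:A}
\langle v,y'-y\rangle+\frac1{2\eta}\|y'-y\|^2\le0,\qquad R(v,y',\xi)\le\frac1\eta\|y'-y\|+\eps .
\end{equation}
\end{assumption}

The map need not be continuous. Put $Q(z)=\langle v,z-y\rangle+\|z-y\|^2/(2\eta)$. It suffices to find $y'\in\Y(\xi)$ with $Q(y')\le Q(y)$ and $R(\nabla Q(y'),y',\xi)\le\eps$. Under Assumption~\ref{as:P}, this can always be done by convex steps.

\subsubsection{Gradient Projection}
If $\Y(\xi)$ is convex, take $y'=\Pi_{\Y(\xi)}(y-\eta v)$. It minimizes $Q$ on $\Y(\xi)$, so its residual is zero by the MFCQ.

\subsubsection{Majorization-Minimization}
In general, use the moving balls method \cite{AST}. Let $L_h$ be a Lipschitz constant of the $\partial_yh_j$. Start from $z^0=y$, and let $z^{k+1}$ minimize $Q$ over those $z\in\Y$ with
\[h_j(z^k,\xi)+\langle\partial_yh_j(z^k,\xi),z-z^k\rangle+\tfrac{L_h}2\|z-z^k\|^2\le0\quad\forall j.\]
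The iterates stay in $\Y(\xi)$, and $Q(z^k)-Q(z^{k+1})\ge\|z^{k+1}-z^k\|^2/(2\eta)$. Hence the steps tend to zero. Normalize the Fritz John multipliers of these subproblems to unit norm. The multiplier of $Q$ is eventually bounded away from zero, since otherwise a cluster point would violate the MFCQ. Thus $R(\nabla Q(z^{k+1}),z^{k+1},\xi)=O(\|z^{k+1}-z^k\|)$, and the tolerance $\eps$ is met after finitely many iterations.

\subsection{Overall Algorithm and Convergence Analysis}

Assumptions~\ref{as:P} and~\ref{as:A} are in force from now on.

A \emph{measurement of batch $l$} is a vector $\hE_l[q]+s\zeta$, where $q:\Omega\to\R^d$ is bounded, $s>0$, and $\zeta$ is a fresh standard Gaussian vector. Consider a procedure that accesses the samples only through a bounded number of measurements. Each triple $(l,q,s)$ may depend on earlier measurements and on independent random choices. The \emph{record} consists of the measurements and these choices. Define
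\[
V_l=\frac1{B^2}\,\E\sum\frac{\hE_l\|q\|^2}{s^2},\qquad \Psi_l(c)=\hE_l\big[c-\tfrac12c^2\big]-\E_\xi[c],
\]
where the sum runs over the measurements of batch $l$.

\begin{lem}[Limit on overfitting]\label{lem:info}
If $c:\Omega\to[-1,1]$ is determined by the record, then $\E\Psi_l(c)\le V_l$. If $\chi:\Omega\to[0,1]$ is determined by the record, then
\begin{equation}\label{eq:mult}
\E\,\E_\xi[\chi]\le\tfrac32\,\E\,\hE_l[\chi]+V_l .
\end{equation}
\end{lem}

Algorithm~\ref{alg} is such a procedure. Each computed $a_l^t$ with $l\ge1$ is a measurement with $s=\sigma$, and so is $a_0^0$. The difference $a_0^{t+1}-(1-\eps^2)a_0^t$ is a measurement with $s=\eps\sigma$ and
\begin{equation}\label{eq:q}
q=(1-c_0^{t+1})\phi^{t+1}-(1-\eps^2)(1-c_0^t)\phi^t .
\end{equation}
The record determines all $x^t$ and $\lambda^t$, and all the functions $y^t$ and $c_l^t$. Put
\[
\Delta_t^2=\|x^{t+1}-x^t\|^2+\hE_0\|y^{t+1}-y^t\|^2,\qquad e_l^t=\hE_l[(1-c_l^t)\phi^t]-\E_\xi[\phi^t].
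\]

\begin{lem}[Descent]\label{lem:desc}
We have $\sum_{t<T}\E\Delta_t^2\le9\eps$ and $V_0\le88\eps$. For every $t<T$,
\[\E\big(\|(\hat f^t)^+\|-v_0\big)^+\le4\eps+9/\Lambda .\]
\end{lem}

\begin{lem}[Accuracy of the reweighted batch]\label{lem:acc}
We have $\frac1T\sum_{t<T}\E\|e_0^t\|\le745\Lambda\eps$.
\end{lem}

These lemmas are proved in Appendices~\ref{ap:info}, \ref{ap:desc} and~\ref{ap:acc}. The next condition is used only to bound the multipliers.

\textbf{Regularity condition:} every point with $\vio\le v_0$ is regular. For a feasible start, this is the MFCQ on the feasible set. When it holds, $\kappa$ denotes the constant of Theorem~\ref{thm:dec}.

\begin{thm}[Sample complexity]\label{thm:main}
There is an absolute constant $C\ge1$ with the following properties.
\begin{enumerate}
\item Algorithm~\ref{alg} uses $N=O(\sqrt d\,\eps^{-2}\log^2(1/\eps))$ samples and at most $NT$ calls of $\mathcal A$. Its output satisfies
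\begin{equation}\label{eq:main}
\E[r_\Lambda]\le C\Lambda^2\eps,\qquad \E(\vio-v_0)^+\le C(\Lambda^{-1}+\Lambda\eps).
\end{equation}
\item Suppose the regularity condition holds, and let $\alpha\in(0,\kappa]$ and $\delta\in(0,1)$. Take $\Lambda=3C/(\kappa\delta)$ and the least $K$ with $2^{-K}\le\alpha\delta/(3C\Lambda^2)$. Then, with probability at least $1-\delta$, the output has $r\le\alpha$ and $\|\lambda\|\le1/\kappa$. The number of samples is
\[O\big(\sqrt d\,\alpha^{-2}\log^2(2/\alpha)\big),\]
and the number of calls is $O(\sqrt d\,\alpha^{-5}\log^2(2/\alpha))$. The hidden factors are polynomial in $1/\kappa$ and $1/\delta$ and depend on nothing else.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $t$ be the output index, which we include in the record. Constants in $O(\cdot)$ are absolute. Lemma~\ref{lem:desc} and \eqref{eq:par} give
\[\E\Delta_t\le(9\eps/T)^{1/2}\le3\Lambda^{1/2}\eps^2,\qquad \E\Delta_t/\eta\le24\Lambda^{3/2}\eps .\]
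The distance between the estimate and the true statistics of the output is
\[
\omega\triangleq\|\E_\xi[\phi^{t+1}]-a_0^t\|\le\E_\xi\|\phi^{t+1}-\phi^t\|+\|e_0^t\|+\|b_0^t\| .
\]
Apply \eqref{eq:mult} with $l=0$ and $\chi=\|\phi^{t+1}-\phi^t\|/2$. The first term on the right then has mean at most $\frac32\E\Delta_t+176\eps$. With Lemma~\ref{lem:acc}, we get $\E\omega=O(\Lambda\eps)$. We now bound the three terms of \eqref{eq:res} at the output.

The gradient of $\cL$ in $(x,y)$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz. So the integrand of the first term lies in $[0,\Lambda]$. By \eqref{eq:A}, its average over batch $0$ is at most $(\eta^{-1}+\Lambda)\Delta_t+\eps$. Applying \eqref{eq:mult} to this integrand divided by $\Lambda$ shows that the first term has mean $O(\Lambda^{3/2}\eps)$.

The two projections in Step 2 give
\[-\hat J^t\bar\lambda^t-(x^{t+1}-x^t)/\eta\in\N_\X(x^{t+1}),\qquad \hat f^t-\lambda^t/\rho\in\N_{\M_\Lambda}(\lambda^t).\]
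Hence the second term is at most $\Delta_t/\eta+2\Lambda\omega$, and the third is at most $\omega+\eps$. This proves the first bound in \eqref{eq:main}. The second follows from $\vio\le\|(\hat f^t)^+\|+\omega$ and Lemma~\ref{lem:desc}.

For part 2, the chosen $K$ satisfies $\Lambda\le2^K$, so the inputs are admissible. Markov's inequality gives $\Pr(r_\Lambda>\alpha)\le\delta/3$ and $\Pr(\vio>v_0+\kappa)\le2\delta/3$. Outside these events, Theorem~\ref{thm:dec} gives $\|\lambda\|\le1/\kappa<\Lambda$. Therefore $r=r_\Lambda\le\alpha$.
\end{IEEEproof}

The exponent of $\alpha$ cannot be improved, by the classical two-point argument. Take $m=n=0$, $\X=[-1,1]$, $\xi\in\{-1,1\}$ and $g_0=(x-\xi)^2/8$. Then $r=|x-\E\xi|/4$. For $\alpha\le1/10$, a point with $r\le\alpha$ distinguishes the means $5\alpha$ and $-5\alpha$. The two laws have Kullback--Leibler divergence $O(\alpha^2)$. By Pinsker's inequality, any method that succeeds with probability $2/3$ under both laws needs $\Omega(\alpha^{-2})$ samples.

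The overall algorithm runs Algorithm~\ref{alg} for $k=1,2,\dots$ with $K=k$ and $\Lambda=k^2$. Run $k$ starts from $(x^0,\Theta^0)$, uses the first $N_k=(k+1)\lceil k\sqrt d\,4^k\rceil$ states of an independent stream, and returns $(x_k,\lambda_k,\Theta_k)$. It does not need to know $\kappa$.

\begin{thm}[Convergence of the overall algorithm]\label{thm:conv}
From any initial point, the following statements hold almost surely.
\begin{enumerate}
\item For every limit point $(x^*,\lambda^*)$ of $\{(x_k,\lambda_k)\}$, there is a policy $\Theta^*$ such that $(x^*,\Theta^*)$ is an exact KKT solution of $\cP$ with multiplier $\lambda^*$. For almost every $\xi$, $y^*(\xi)$ is a cluster point of $\{y_k(\xi)\}$.
\item Under the regularity condition, $\{\lambda_k\}$ is bounded, so limit points exist, and
\[r(x_k,\lambda_k,\Theta_k)=o\big(N_k^{-1/2}\log^7N_k\big).\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
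Let $r_k=r_{k^2}(x_k,\lambda_k,\Theta_k)$ and $\vio_k=\vio(x_k,\Theta_k)$. By \eqref{eq:main}, the series $\sum_k2^kk^{-6}r_k$ and $\sum_k(\vio_k-v_0)^+$ have finite expectations. So, almost surely, $r_k=o(k^62^{-k})$ and $\limsup_k\vio_k\le v_0$. Fix such an outcome. Part 1 follows from the first part of Theorem~\ref{thm:dec}, applied to a convergent subsequence. Under the regularity condition, the second part gives $\|\lambda_k\|\le1/\kappa<k^2$ for large $k$, and then $r=r_k$. Finally, $k=O(\log N_k)$ and $2^{-k}=O(d^{1/4}kN_k^{-1/2})$.
\end{IEEEproof}

\section{Unrolling based Implementation}\label{sec:impl}

The output policy is an unrolled network with at most $T$ layers. Layer $s$ applies Step 3 with its own parameters $(x^s,\lambda^s)$. For a new state, one starts from $y^0(\xi)$ and applies the layers in order. This needs $O(T(n_x+m))$ stored numbers and no training samples. The short-term constraints hold exactly for every state, and no back propagation is used. The two applications in \cite{LYQZ}, with bounded channels and powers, have convex sets $\Y(\xi)$. There each layer is one projected gradient step.

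The guarantees have a cost. Unlike PDD-SSCA, the method keeps its samples during training, and its depth grows like $\alpha^{-3}$. In the single-stage case it evaluates more gradients than the method of \cite{Cui}. We claim near-optimality only for the dependence of the sample size on $\alpha$, not for the factor $\sqrt d$, the depth or the running time. The constants have not been optimized, and we report no experiments.

\section{Conclusions}\label{sec:concl}

Local short-term steps suffice to reach exact KKT solutions of smooth non-convex two-stage problems with coupled expectation constraints. Under an MFCQ-type condition, the residual decays like $N^{-1/2}$ in the number of state samples, up to logarithms. This is the rate for estimating a mean, although the policy is infinite-dimensional. The optimal dependence on $d$ and the least possible depth are not settled here.

\appendices

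\section{Proof of Theorem~\ref{thm:dec}}\label{ap:dec}

We use Fatou's lemma in several dimensions \cite{Artstein}, in the following form. Let $\chi_k$ be uniformly bounded measurable maps from a probability space to a Euclidean space, whose means converge. Then there is a measurable $\chi$ whose mean is that limit, and $\chi(\xi)$ is a cluster point of $\{\chi_k(\xi)\}$ for almost every $\xi$.

Consider any sequence with $r_k=r_{\Lambda_k}(x_k,\lambda_k,\Theta_k)\to0$. Put
\[\mu_k=(1,\lambda_k)/\|(1,\lambda_k)\|,\qquad \chi_k(\xi)=\big(y_k(\xi),\phi(x_k,y_k(\xi),\xi)\big).\]
Pass to a subsequence along which $\sum_kr_k<\infty$, $x_k\to x^*$, $\mu_k\to\mu$, and $\E_\xi[\chi_k]$ converges. By continuity, the map given by Fatou's lemma equals $(y^*(\xi),\phi(x^*,y^*(\xi),\xi))$ almost everywhere, where $y^*(\xi)\in\Y(\xi)$ is a cluster point of $\{y_k(\xi)\}$. On the exceptional null set, put $y^*=y_1$. Thus $f$ and $\E_\xi[\partial_xG]$ converge to their values at $(x^*,\Theta^*)$. Since $\N_\X$ is cone-valued and has a closed graph, \eqref{eq:kktx} holds for $\mu$.

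Since $\sum_kr_k<\infty$, the short-term residuals are summable for almost every $\xi$. By homogeneity,
\[R\big(\partial_yG(x_k,y_k(\xi),\xi)\mu_k,\ y_k(\xi),\ \xi\big)\to0 .\]
Fix such a $\xi$ and a subsequence with $y_k(\xi)\to y^*(\xi)$. Choose $\nu_k$ attaining the infimum in $R$ to within $1/k$. If $\{\nu_k\}$ were unbounded, dividing by $\|\nu_k\|$ and passing to a limit would contradict item 3 of Assumption~\ref{as:P}. So $\{\nu_k\}$ has a cluster point, which satisfies \eqref{eq:kkty}. Hence $(x^*,\Theta^*)$ is stationary for $\mu$.

If $\lambda_i>0$, every vector of $\N_{\M_\Lambda}(\lambda)$ has a nonnegative $i$-th entry, because $\lambda_i$ can be decreased within $\M_\Lambda$. So $\lambda_{k,i}>0$ implies $f_i(x_k,\Theta_k)\ge-r_k$. In the limit, the entries of $\mu$ satisfy
\begin{equation}\label{eq:supp}
\mu_i>0\ \Longrightarrow\ f_i(x^*,\Theta^*)\ge0,\qquad i=1,\dots,m .
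\end{equation}

In part 1, $\mu$ is a positive multiple of $(1,\lambda^*)$. Eventually $\|\lambda_k\|<\Lambda_k$, so $f_i(x_k,\Theta_k)\le r_k$ and the limit is feasible. Complementary slackness follows from \eqref{eq:supp}.

If part 2 failed, there would be a sequence with $r_k\le1/k$, $\vio(x_k,\Theta_k)\le v_0+1/k$ and $\|\lambda_k\|>k$. Then $\mu$ is a unit vector whose leading entry is zero. By \eqref{eq:supp}, the limit point is not regular, although its violation is at most $v_0$. This is a contradiction.

\section{Proof of Lemma~\ref{lem:info}}\label{ap:info}

Let $Z$ be the record and let $S=(\xi_1,\dots,\xi_B)$ be batch $l$. Let $S^{-i}$ denote all samples of all batches except $\xi_i$. By the chain rule and independence, the mutual information satisfies
\[
I(S;Z)=\sum_iI(\xi_i;Z,\xi_1,\dots,\xi_{i-1})\le\sum_iI(\xi_i;Z,S^{-i})=\sum_iI(\xi_i;Z\mid S^{-i}).
\]
Delete the term $q(\xi_i)/B$ from every measurement of batch $l$. The law of the record of this modified procedure depends on the samples only through $S^{-i}$. So $I(\xi_i;Z\mid S^{-i})$ is at most the expected Kullback--Leibler divergence of the true law of $Z$, given all samples, from the modified law. By the chain rule and the formula for Gaussian laws, this expected divergence equals $\E\sum\|q(\xi_i)\|^2/(2B^2s^2)$. Summing over $i$ gives $I(S;Z)\le BV_l/2$.

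Now let $c:\Omega\to[-1,1]$ be a fixed function. The inequality $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, with $z=c/2$, gives $\exp(\frac12(c-\frac12c^2))\le1+c/2$. Hence
\[
\E\exp\big(\tfrac B2\Psi_l(c)\big)\le\Big[\big(1+\tfrac12\E_\xi c\big)\exp\big(-\tfrac12\E_\xi c\big)\Big]^B\le1 .
\]
For $c$ determined by $Z$, the same bound holds under the product of the laws of $S$ and $Z$. The Donsker--Varadhan inequality $\E_PF\le\mathrm{KL}(P\|P')+\log\E_{P'}e^F$ then gives $\frac B2\E\Psi_l(c)\le I(S;Z)$. This proves the first claim. For \eqref{eq:mult}, take $c=-\chi$ and use $\chi^2\le\chi$.

\section{Proof of Lemma~\ref{lem:desc}}\label{ap:desc}

Define
\[H(z)=\max_{\lambda\in\M_\Lambda}\big\{\lambda^Tz-\|\lambda\|^2/(2\rho)\big\}.\]
Its gradient is $\Pi_{\M_\Lambda}(\rho z)$. So $H$ is $\Lambda$-Lipschitz, $\nabla H$ is $\rho$-Lipschitz, and $\nabla H(\hat f^t)=\lambda^t$. Also
\begin{equation}\label{eq:H}
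\max\{0,\ \Lambda\|z^+\|-\Lambda\eps/2\}\le H(z)\le\Lambda\|z^+\| .
\end{equation}
Let $w^t=1-c_0^t\in[\frac12,\frac32]$, and let $\beta^t$ consist of the first $m$ entries of $b_0^t$. Consider
\[
\Phi^t=\hE_0[w^tg_0(x^t,y^t,\xi)]+H\big(\hE_0[w^tg(x^t,y^t,\xi)]+\beta^t\big)\ \ge\ -\tfrac34+H(\hat f^t).
\]
Here $\hat f^T$ is defined by the formula of Step 1. We pass from $\Phi^t$ to $\Phi^{t+1}$ in three stages.

\emph{Variables.} Replace $(x^t,y^t)$ by $(x^{t+1},y^{t+1})$, and call the increments $\delta x$ and $\delta y$. The argument of $H$ moves by at most $\Delta_t$. By the smoothness of $H$ and $\cL$, the increase is at most
\[
\langle\hE_0[w^t\partial_x\cL],\delta x\rangle+\hE_0[w^t\langle\partial_y\cL,\delta y\rangle]+\big(\tfrac34\Lambda+\tfrac12\rho\big)\Delta_t^2,
\]
with the derivatives taken at $(x^t,\lambda^t,y^t(\xi),\xi)$. Step 2 gives $\langle\hat J^t\bar\lambda^t,\delta x\rangle\le-\|\delta x\|^2/\eta$. Moreover $\|\hat J^t\bar\lambda^t-\hE_0[w^t\partial_x\cL]\|\le\sqrt2\Lambda\|b_0^t\|$. By Young's inequality, the first term is at most $-\|\delta x\|^2/(2\eta)+\eta\Lambda^2\|b_0^t\|^2$. By \eqref{eq:A}, the second is at most $-\hE_0\|\delta y\|^2/(4\eta)$. Since $1/(4\eta)=2\rho$ and $\Lambda\le\rho/2$, the increase is at most $-\rho\Delta_t^2+\eta\Lambda^2\|b_0^t\|^2$.

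\emph{Weights.} Replace $w^t$ by $w^{t+1}$. By \eqref{eq:w}, the weighted average of $G$ moves by at most $\eps\mathbf 1\{D^t\ge1\}$. The increase is at most $2\Lambda\eps\mathbf 1\{D^t\ge1\}$.

\emph{Noise.} Replacing $\beta^t$ by $(1-\eps^2)\beta^t$ adds at most $\Lambda\eps^2\|b_0^t\|$. Let $z$ be the resulting argument of $H$, and let $\gamma^t=\beta^{t+1}-(1-\eps^2)\beta^t$. This vector is centered and independent of everything drawn earlier, and $\E\|\gamma^t\|^2\le\eps^4$. Adding it increases $H$ by at most $M_t+\frac\rho2\|\gamma^t\|^2$, where $M_t=\langle\nabla H(z),\gamma^t\rangle$.

Altogether,
\begin{gather}
\Phi^{t+1}-\Phi^t\le-\rho\Delta_t^2+U_t+M_t,\label{eq:desc}\\
U_t=\eta\Lambda^2\|b_0^t\|^2+2\Lambda\eps\mathbf 1\{D^t\ge1\}+\Lambda\eps^2\|b_0^t\|+\tfrac\rho2\|\gamma^t\|^2\ge0.\nonumber
\end{gather}
We have $\E U_t\le(\frac18+1+1+\frac12)\Lambda\eps^3$, so $\sum_{t<T}\E U_t\le6$ by \eqref{eq:par}. The $M_t$ are martingale differences with $\E M_t^2\le\Lambda^2\eps^4$. Hence $\E|\sum_{s<t}M_s|\le\sqrt{2\Lambda\eps}\le1+\Lambda\eps$.

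At the start, $\Phi^0\le\frac12+\Lambda(v_0+\|e_0^0\|+\|b_0^0\|)$. The function $\phi^0$ is deterministic, so $\E\|e_0^0\|\le B^{-1/2}\le\eps$. Since $v_0\le\frac12$ and $\eps\le\frac12$, we get $\E\Phi^0\le2\Lambda$. Summing \eqref{eq:desc} gives
\[\rho\sum_{t<T}\E\Delta_t^2\le2\Lambda+6+\tfrac34\le9\Lambda,\]
which is the first claim. Summing only up to $t$ and using \eqref{eq:H} gives
\[
\Lambda\big(\|(\hat f^t)^+\|-v_0\big)\le\tfrac54+\Lambda\big(\tfrac\eps2+\|e_0^0\|+\|b_0^0\|\big)+\sum_{s<t}U_s+\Big|\sum_{s<t}M_s\Big| .
\]
The right side is nonnegative and has mean at most $9+4\Lambda\eps$. This proves the violation bound.

Finally, the function in \eqref{eq:q} equals $w^{t+1}(\phi^{t+1}-\phi^t)+(w^{t+1}-w^t)\phi^t+\eps^2w^t\phi^t$. Therefore
\[
\E\,\hE_0\|q\|^2\le3\big(\tfrac94\E\Delta_t^2+4\eps^2p_1+\tfrac94\eps^4\big).
\]
The sum over $t<T$ is at most $3(\frac{81}4+\frac{17}2)\eps\le87\eps$. Including the measurement $a_0^0$ and using \eqref{eq:par}, we get $V_0\le(B\sigma)^{-2}(1+87/\eps)\le88\eps$.

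\section{Proof of Lemma~\ref{lem:acc}}\label{ap:acc}

\emph{A clipping inequality.} Let
\[\psi_\tau(e)=\max_{\|u\|\le\tau}\big\{\langle u,e\rangle-\tfrac12\|u\|^2\big\}\]
be the Huber function. Its gradient $\clip_\tau$ is $1$-Lipschitz. It satisfies $\frac12\|\clip_\tau e\|^2\le\psi_\tau(e)\le\frac12\|e\|^2$ and $\psi_\tau(e)\ge\tau\|e\|-\tau^2/2$. Consequently,
\begin{equation}\label{eq:sm}
\psi_\tau(e+b)\le\psi_\tau(e)+\langle\clip_\tau e,b\rangle+\tfrac12\|b\|^2\le2\psi_\tau(e)+\|b\|^2 .
\end{equation}
We claim that, for all $e$ and $z$,
\begin{equation}\label{eq:clip}
u=\clip_\tau(e-z)\quad\Longrightarrow\quad\langle u,e\rangle-\tfrac12\|u\|^2\ge\psi_\tau(e)-\psi_{2\tau}(z).
\end{equation}
Let $u'=\clip_\tau e$. The vector $u$ maximizes a $1$-strongly concave function on the ball, so
\[\langle u,e-z\rangle-\tfrac12\|u\|^2\ge\langle u',e-z\rangle-\tfrac12\|u'\|^2+\tfrac12\|u'-u\|^2 .\]
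After rearranging, $\langle u,e\rangle-\frac12\|u\|^2\ge\psi_\tau(e)-[\langle u'-u,z\rangle-\frac12\|u'-u\|^2]$. Since $\|u'-u\|\le2\tau$, the bracket is at most $\psi_{2\tau}(z)$.

\emph{One link of the chain.} Fix $l<K$. Write $\tau=\tau_l\le\frac12$ and $p=p_{l+1}$, and note that $2\tau=\tau_{l+1}$. For every $t$, define
\[z_l^t=e_{l+1}^t+b_{l+1}^t-b_l^t .\]
When $D^t>l$, we have $a_l^t-a_{l+1}^t=e_l^t-z_l^t$. Expanding the square and using $\|\phi^t\|\le1$ gives, for every $u$,
\begin{equation}\label{eq:gain}
\Psi_l\big(c_l^t+\langle u,\phi^t\rangle\big)\ge\Psi_l(c_l^t)+\langle u,e_l^t\rangle-\tfrac12\|u\|^2 .
\end{equation}
The functional $\Psi_l$ is concave and $\Psi_l(0)=0$, so $(1+2\tau)\Psi_l(c/(1+2\tau))\ge\Psi_l(c)$. Together with \eqref{eq:clip} and \eqref{eq:gain}, this shows that on the event $D^t>l$,
\[
(1+2\tau)\Psi_l(c_l^{t+1})\ge\Psi_l(c_l^t)+\psi_{\tau_l}(e_l^t)-\psi_{\tau_{l+1}}(z_l^t).
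\]
This event has probability $p$ and is independent of all three terms on the right. Outside it, $c_l^{t+1}=c_l^t$. With $P^t=\E\Psi_l(c_l^t)$, taking expectations yields
\[
p\,\E\big[\psi_{\tau_l}(e_l^t)-\psi_{\tau_{l+1}}(z_l^t)\big]\le(1+2\tau)(P^{t+1}-P^t)+2\tau pP^t .
\]
We have $P^0=0$, and $P^t\le V_l$ by Lemma~\ref{lem:info}. Also $2\tau pT=\eps^3T\le2$. Put $A_l=\frac1T\sum_{t<T}\E\psi_{\tau_l}(e_l^t)$ for $0\le l\le K$. Summing over $t$ gives, for $l<K$,
\begin{equation}\label{eq:link}
A_l\le\frac1T\sum_{t<T}\E\psi_{\tau_{l+1}}(z_l^t)+\frac{4V_l}{Tp_{l+1}} .
\end{equation}

\emph{The last batch.} Here $c_K^t\equiv0$ and $\tau_K=1$. Fix $t$. For the analysis only, append one more measurement $a=\hE_K[\phi^t]+b$ to the record, with noise level $\sigma$. Let
\[u=\clip_1(a-\E_\xi[\phi^t])=\clip_1(e_K^t+b),\qquad c=\langle u,\phi^t\rangle .\]
The function $c$ takes values in $[-1,1]$ and is determined by the extended record. Inequality \eqref{eq:gain} also holds for $l=K$. With \eqref{eq:clip}, it gives $\Psi_K(c)\ge\psi_1(e_K^t)-\frac12\|b\|^2$. The expected number of measurements of batch $K$ is now $Tp_K+1\le3$. Lemma~\ref{lem:info} and \eqref{eq:par} therefore give
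\[A_K\le3(B\sigma)^{-2}+\tfrac12d\sigma^2\le4\eps^2/K .\]

\emph{The intermediate batches.} Let $1\le l<K$. Batch $l$ is measured $Tp_l$ times in expectation, with $\|q\|\le\frac32$. So $V_l\le\frac94Tp_l\eps^2/K$. Since $p_l=2p_{l+1}$, the last term of \eqref{eq:link} is at most $18\eps^2/K$. The vector $b_{l+1}^t-b_l^t$ is centered and independent of $e_{l+1}^t$, and its second moment is $2\eps^2/K$. The first inequality in \eqref{eq:sm} then gives
\[A_l\le A_{l+1}+19\eps^2/K .\]
Summing along the chain, we obtain $A_1\le19\eps^2$.

\emph{Batch $0$.} We have $\E\|b_1^t-b_0^t\|^2\le2\eps^2$ and $Tp_1\ge1/(2\Lambda\eps)$. Lemma~\ref{lem:desc} gives $V_0\le88\eps$. Using the second inequality of \eqref{eq:sm} in \eqref{eq:link},
\[A_0\le2A_1+2\eps^2+704\Lambda\eps^2\le744\Lambda\eps^2 .\]
Since $\tau_0=\eps$ and $\|e\|\le\psi_\eps(e)/\eps+\eps/2$, the lemma follows.

\end{document}
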